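# SHARP STABILITY ESTIMATES FOR NONLINEAR FILTERS UNDER WEAK LOCAL ERRORS

Claude

*Autonomous unpublished manuscript*

We study by how much the optimal filter of a hidden Markov model amplifies, uniformly in time, random local errors whose mean size against each test function bounded by one is at most $\delta$. Suppose that the signal kernel $Q$ has a positive Dobrushin coefficient $\alpha$, and average all errors over the observations. Then the worst global error, over all initial conditions and observation models, lies between $\omega_Q(\delta)/200$ and $7\alpha^{-2}\omega_Q(\delta)$, for an explicit function $\omega_Q$. It tends to zero with $\delta$ if and only if the transition probabilities are uniformly integrable, and it is $O(\delta)$ if and only if $Q$ has a finite Rényi capacity of order two. For a given observation sequence, and kernels which are mixing with constant $\varepsilon\le 1/2$, the worst amplification factor has the exact order $\varepsilon^{-4}/\log(1/\varepsilon)$, both in the weak sense and in total variation.

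*Key words and phrases.* Nonlinear filter, stability, mixing, Dobrushin coefficient, Grothendieck inequality, Rényi capacity.

## 1. Introduction

A filter which forgets its initial condition should also tolerate small errors made at every time step. Atar and Zeitouni [1] proved forgetting with the Hilbert metric, and Del Moral and Guionnet [5] used forgetting to obtain the uniform convergence of particle filters. Le Gland and Oudjane [12] considered arbitrary random local errors, measured in total variation or in the weak distance
$$\|\mu-\mu'\|_{\rm W}=\sup_{\|\phi\|\le1}\mathbb E|\mu(\phi)-\mu'(\phi)|,$$
which is the one suited to Monte Carlo methods. For kernels which are mixing with constant $\varepsilon$, they showed that errors are amplified by at most $O(\varepsilon^{-4})$ in total variation and $O(\varepsilon^{-6})$ in the weak sense ([12], Corollaries 4.7 and 4.9). The second bound rests on the fact that a kernel with a bounded density turns a weak error into a total variation error ([12], Lemma 3.5).

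This suggests a question: *which property of a model makes its filter stable under weak errors, and what is the true size of the amplification?* We answer it in the two settings of [12], on average over the observations and for a given observation sequence.

In the first setting, the answer is neither mixing nor boundedness of the density. With a Markov kernel $Q$ we associate the function
$$\omega_Q(\delta)=\inf_{\lambda}\Big\{\delta^2\lambda(E)+\sup_{x\in E}\int_E\frac{dQ_x}{d(Q_x+\lambda)}\,dQ_x\Big\},\qquad Q_x=Q(x,\cdot),\tag{1}$$
where $\lambda$ ranges over the finite nonnegative measures on the state space $E$. Suppose that $Q$ has Dobrushin coefficient $\alpha>0$. Theorem 4.1 shows that the worst global error, over all times, initial conditions and observation models, lies between $\omega_Q(\delta)/200$ and $7\alpha^{-2}\omega_Q(\delta)$. The order $\alpha^{-2}$ cannot be improved. Within this class of kernels, we obtain necessary and sufficient conditions for stability, and for stability with a linear rate, uniformly over observation models.

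There are two ingredients. The first is that $\omega_Q$ describes, up to universal constants, how $Q$ converts weak errors into total variation errors. This relies on Grothendieck's inequality [11, 14]. The underlying link between absolutely summing operators and weak and strong integrability is due to Diestel [6].

The second ingredient is a quantity which is equivalent to the total variation distance, and which the Bayes rule does not increase on average. The total variation distance itself may increase. McDonald and Yüksel [13] bound the increase by a factor of at most two, which yields forgetting for all observation models when $\alpha>1/2$. Relative entropy [2] and fidelity [15] are monotone on average, but they are not Lipschitz in total variation. We use instead the norm of the exterior product of two filters. This product appears in [1] in the study of Lyapunov exponents, and our proof of monotonicity adapts the Cauchy–Schwarz argument which works for the fidelity.

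Two recent works are related. González, Akyildiz, Crisan and Míguez [10] bound the mean total variation error caused by a wrong transition kernel, for contracting kernels and under assumptions on the likelihoods. Del Moral and Gerber [4] treat noncompact models with confining likelihoods, and obtain bounds of order $\delta\log(1/\delta)$, where $\delta$ is the largest local error in total variation or in the Kolmogorov norm. In Theorem 4.1 the local errors are only small in the weak sense, the likelihoods are arbitrary, and there is a matching lower bound for each kernel.

In the second setting we keep the mixing assumption of [12]. The semigroup method [3, 5] readily gives the factor $O(\varepsilon^{-4})$ for weak errors as well. We show that this is still not optimal, and that the exact order for $\varepsilon\le1/2$ is $\varepsilon^{-4}/\log(1/\varepsilon)$ in both distances (Theorems 5.1 and 5.2). The worst case is a nonlinear effect. A rare burst of about $\log(1/\varepsilon)$ small errors first makes the filter fragile, and one more small error then upsets it.

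Section 2 fixes the notation, and Section 3 contains the two ingredients above. Stability on average is studied in Section 4, with an application to particle filters, and stability for a given observation sequence in Section 5.

## 2. Optimal filter and wrong filters

The state sequence $\{X_k,k\ge0\}$ is a Markov chain on a Polish space $E$ with at least two points, with initial distribution $\mu_0$ and transition kernels $Q_k$. Given the states, the observations $\{Y_k,k\ge1\}$ are independent, and $Y_k$ has a density $g_k(X_k,\cdot)$ w.r.t. a $\sigma$-finite measure on $\mathbb R^d$. We set
$$\Psi_k=g_k(\cdot,Y_k),\qquad R_k(x,dx')=Q_k(x,dx')\Psi_k(x'),$$
and use the following notation.

- A kernel $K$ acts on measures by $\mu\mapsto\mu K$, and on functions by $f\mapsto Kf$.
- $\|\cdot\|$ is the supremum norm of a function, or the total variation norm of a measure. Two probability distributions are at distance at most $2$.
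- $\Psi\cdot\mu=\Psi\mu/\mu(\Psi)$ if $\mu(\Psi)>0$. Otherwise $\Psi\cdot\mu$ is an arbitrary fixed probability distribution.

The optimal filter satisfies $\mu_k=\Psi_k\cdot(\mu_{k-1}Q_k)$.

**DEFINITION 2.1.** A *wrong filter* is a sequence $\{\mu'_k,k\ge0\}$ of random probability distributions, where $\mu_k'$ is a measurable function of $Y_{1:k}$ and of an auxiliary random variable $\Xi$, independent of the states and observations. Its *local errors* are
$$\Delta_k=\mu'_k-\hat\mu_k,\qquad\text{where }\hat\mu_0=\mu_0\text{ and }\hat\mu_k=\Psi_k\cdot(\mu'_{k-1}Q_k).$$

**DEFINITION 2.2.** The *Dobrushin coefficient* [7] of a Markov kernel $Q$ is $\alpha(Q)=\inf_{x,x'}(Q_x\wedge Q_{x'})(E)$. A nonnegative kernel $K$ is *mixing* with constant $\varepsilon$ if there is a nonzero finite measure $\lambda$ such that $\varepsilon\lambda\le K(x,\cdot)\le\varepsilon^{-1}\lambda$ for all $x$.

Only the Borel structure of $E$ matters below. Every Polish space is Borel isomorphic to a compact metric space, so we assume that $E$ is compact.

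## 3. Comparing probability distributions

### 3.1. The exterior product

For probability distributions $\mu,\nu$ and a Markov kernel $Q$, define
$$G(\mu,\nu)=\tfrac12\|\mu\otimes\nu-\nu\otimes\mu\|,\qquad\theta(Q)=1-\sup_{x,x'}G(Q_x,Q_{x'}).$$
Then $1-G(\mu,\nu)$ is the mass of $(\mu\otimes\nu)\wedge(\nu\otimes\mu)$. If $w$ is the density of the absolutely continuous part of $\nu$ w.r.t. $\mu$, this reads
$$1-G(\mu,\nu)=\iint w(x)\wedge w(x')\,\mu(dx)\mu(dx')=\int_0^\infty\mu(w>t)^2\,dt.\tag{2}$$

**LEMMA 3.1.**

(i) *$\|\mu-\nu\|\le2G(\mu,\nu)$, and $|G(\mu,\nu)-G(\mu,\nu')|\le\|\nu-\nu'\|$.*

(ii) *$G(\mu Q,\nu Q)\le(1-\theta(Q))\,G(\mu,\nu)$. Moreover $\theta(Q)\ge\alpha(Q)^2$, and $\theta(Q)\ge\varepsilon^2$ if $Q$ is mixing with constant $\varepsilon$.*

(iii) *Let $g$ be an observation density, let $Y$ have density $y\mapsto\mu(g(\cdot,y))$, and let $\Psi=g(\cdot,Y)$. Then*
$$\mathbb E\,G(\Psi\cdot\mu,\Psi\cdot\nu)\le G(\mu,\nu).$$

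PROOF. The first marginal of $A=\mu\otimes\nu-\nu\otimes\mu$ is $\mu-\nu$. This and the triangle inequality give (i).

Since $A$ is antisymmetric,
$$A(Q\otimes Q)=\tfrac12\iint A(dx,dx')\,[Q_x\otimes Q_{x'}-Q_{x'}\otimes Q_x],$$
which gives the contraction in (ii). Both $Q_x\otimes Q_{x'}$ and $Q_{x'}\otimes Q_x$ dominate $(Q_x\wedge Q_{x'})^{\otimes2}$. In the mixing case they also dominate $\varepsilon^2Q_x\otimes Q_x$. This gives the two lower bounds on $\theta(Q)$.

To prove (iii), write $dy$ for the reference measure of the observation, and set
$$\ell(y)=\mu(g(\cdot,y)),\qquad\ell'(y)=\nu(g(\cdot,y)),\qquad m_t(y)=\mu(g(\cdot,y)\mathbf 1_{\{w>t\}}).$$
For $t>0$ we have $m_t\le\min(\ell,\ell'/t)$, so $m_t$ vanishes outside $B=\{\ell\ell'>0\}$. If $Y=y\in B$, the absolutely continuous part of $\Psi\cdot\nu$ w.r.t. $\Psi\cdot\mu$ has density $w\,\ell(y)/\ell'(y)$. Hence (2) gives
$$1-G(\Psi\cdot\mu,\Psi\cdot\nu)=\frac1{\ell(y)\ell'(y)}\int_0^\infty m_t(y)^2\,dt.$$
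The left-hand side is nonnegative when $Y\notin B$, and $\int_B\ell'\,dy\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb E[1-G(\Psi\cdot\mu,\Psi\cdot\nu)]\ge\int_0^\infty\!\!\int_B\frac{m_t^2}{\ell'}\,dy\,dt\ge\int_0^\infty\Big(\int_Bm_t\,dy\Big)^2dt=\int_0^\infty\mu(w>t)^2\,dt.\qquad\square$$

### 3.2. From weak errors to total variation errors

Let $J(\nu,\lambda)=\int\frac{d\nu}{d(\nu+\lambda)}\,d\nu$ be the integral which appears in (1). Completing the square in $L^2(\nu+\lambda)$ shows that
$$J(\nu,\lambda)=\sup_f\,\{2\nu(f)-\nu(f^2)-\lambda(f^2)\},\tag{3}$$
where $f$ ranges over bounded measurable functions, or equivalently over continuous functions. In particular, $J(\nu,\cdot)$ is convex and weakly lower semicontinuous.

**DEFINITION 3.2.** A Markov kernel $Q$ is *uniformly integrable* if the measures $Q_x$ have uniformly integrable densities w.r.t. some probability distribution. We also set
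$$\chi(Q)=\inf_\lambda\,\sup_x\|dQ_x/d\lambda\|_{L^2(\lambda)},$$
where $\lambda$ ranges over the probability distributions such that $Q_x\ll\lambda$ for all $x$, and $\inf\emptyset=\infty$. The number $2\log\chi(Q)$ is the Rényi capacity, or information radius, of order two [16].

**LEMMA 3.3.** *Let $0<\delta\le1$.*

(i) *$\delta\le\omega_Q(\delta)\le2\chi(Q)\,\delta$.*

(ii) *$\omega_Q(\delta)\to0$ as $\delta\downarrow0$ if and only if $Q$ is uniformly integrable.*

(iii) *$\omega_Q(\delta)=O(\delta)$ as $\delta\downarrow0$ if and only if $\chi(Q)<\infty$.*

PROOF. If $\lambda(E)=t$, constant functions in (3) give $J(Q_x,\lambda)\ge1/(1+t)$. Moreover $\delta^2t+1/(1+t)\ge2\delta-\delta^2\ge\delta$. If $\lambda$ is a probability distribution and $Q_x=q_x\lambda$, then
$$J(Q_x,t\lambda)=\int\frac{q_x^2}{q_x+t}\,d\lambda\le\min\Big\{\frac{\lambda(q_x^2)}t,\ \frac1{\sqrt t}+\lambda\big(q_x\mathbf 1_{\{q_x>\sqrt t\}}\big)\Big\}.$$
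This proves (i), and the "if" parts of (ii) and (iii).

Suppose that $\omega_Q(0+)=0$. Choose $\lambda_j$ with $\sup_xJ(Q_x,\lambda_j)\le2^{-j}$, and let $\lambda=\sum_{j\ge1}2^{-j}\lambda_j/\lambda_j(E)$. Taking $f=\mathbf 1_A$ in (3) gives
$$Q_x(A)\le2^{-j}+2^j\lambda_j(E)\,\lambda(A)$$
for all $x$, $j$ and $A$. Hence $Q$ is uniformly integrable.

Suppose that $\omega_Q(\delta)<L\delta$ for small $\delta$, and choose $\lambda_\delta$ for which the expression in (1) is at most $L\delta$. The measures $\delta\lambda_\delta$ have mass at most $L$, so they converge weakly to some $\rho$ along a sequence $\delta\downarrow0$. Take $f=\delta\psi$ in (3), with $\psi$ continuous, divide by $\delta$ and pass to the limit. This gives $2Q_x(\psi)-\rho(\psi^2)\le L$, and by scaling $Q_x(\psi)^2\le L\rho(\psi^2)$. Thus every $Q_x$ has a density of norm at most $\sqrt L$ in $L^2(\rho)$, and $\chi(Q)\le L$. $\square$

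The next result is the sharp form of Lemma 3.5 in [12], for Markov kernels.

**PROPOSITION 3.4.** *Let $Q$ be a Markov kernel.*

(i) *If $\mu,\mu'$ are random probability distributions with $\|\mu-\mu'\|_{\rm W}\le\delta$, then*
$$\mathbb E\|\mu Q-\mu'Q\|\le3\,\omega_Q(\delta).$$

(ii) *For any $N\ge1$ there are points $x_1,\dots,x_N$, not necessarily distinct, such that for independent symmetric signs $s_1,\dots,s_N$,*
$$\mathbb E\Big\|\frac1N\sum_{j=1}^Ns_jQ_{x_j}\Big\|\ge\tfrac14\,\omega_Q(N^{-1/2}).$$

We use Grothendieck's inequality in the following form [11, 14]. If a finite real matrix satisfies $|\sum a_{ij}s_it_j|\le\delta$ for all $s_i,t_j\in[-1,1]$, then $|\sum a_{ij}\langle u_i,v_j\rangle|\le2\delta$ for all $u_i,v_j$ in the unit ball of a real Hilbert space.

PROOF OF PROPOSITION 3.4. (i) Let $\Delta=\mu-\mu'$. We first show that, for any bounded measurable map $F$ from $E$ to a separable Hilbert space $H$,
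$$\mathbb E\|\Delta(F)\|_H\le2\delta\,\sup_x\|F(x)\|_H.\tag{4}$$
By scaling and dominated convergence, we may assume that $F=\sum u_i\mathbf 1_{A_i}$, with a finite partition $(A_i)$ and $\|u_i\|_H\le1$. The left-hand side of (4) is then the supremum of $\mathbb E\langle\Delta(F),V\rangle$ over simple random vectors $V=\sum v_j\mathbf 1_{B_j}$, with disjoint events $B_j$ and $\|v_j\|_H\le1$. The matrix $a_{ij}=\mathbb E[\Delta(A_i)\mathbf 1_{B_j}]$ satisfies the assumption of Grothendieck's inequality, and (4) follows.

Now fix $\lambda$, and let $J=\sup_xJ(Q_x,\lambda)$. Let $f_x$ be a jointly measurable version of $dQ_x/d(Q_x+\lambda)$. Then
$$Q_x=f_xQ_x+f_x\lambda,\qquad Q_x(f_x)\le J,\qquad\lambda(f_x^2)=Q_x(f_x(1-f_x))\le J.$$
Therefore
$$\|\Delta Q\|\le2J+\lambda(E)^{1/2}\Big\|\int f_x\,\Delta(dx)\Big\|_{L^2(\lambda)}.$$
By (4), the expectation is at most $2J+2\delta\sqrt{\lambda(E)J}\le3J+\delta^2\lambda(E)$. It remains to take the infimum over $\lambda$.

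(ii) Let $\omega=\omega_Q(N^{-1/2})$, and consider
$$\Phi(\lambda,\mu)=\frac{\lambda(E)}N+\int J(Q_x,\lambda)\,\mu(dx).$$
This function is convex and lower semicontinuous in $\lambda$ on the compact convex set $\{\lambda(E)\le N\}$. It is affine in $\mu$ on the convex set of finitely supported probability distributions. Under these conditions the minimax theorem [8] gives $\sup_\mu\min_\lambda\Phi=\min_\lambda\sup_\mu\Phi\ge\omega$. Choose $\mu$ with $\min_\lambda\Phi(\lambda,\mu)\ge0.9\,\omega$.

Let $\xi^1,\dots,\xi^N$ be i.i.d. with distribution $\mu$, and let $q_j$ be the density of $Q_{\xi^j}$ w.r.t. $\mu Q$. Set
$$S=\Big(\sum_{j\ge1}q_j^2\Big)^{1/2},\qquad S'=\Big(\sum_{j\ge2}q_j^2\Big)^{1/2},\qquad\ell=\mathbb ES,\qquad\lambda=\ell\,(\mu Q).$$
Then $\lambda(E)\le N$. By symmetry, independence and Jensen's inequality, with $0/0=0$,
$$\ell=N\,\mathbb E\frac{q_1^2}S\ge N\,\mathbb E\frac{q_1^2}{q_1+S'}\ge N\,\mathbb E\frac{q_1^2}{q_1+\ell}.$$
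Integration w.r.t. $\mu Q$ gives $\Phi(\lambda,\mu)\le2\lambda(E)/N$. Khintchine's inequality $\mathbb E|\sum s_ja_j|\ge(\sum a_j^2/3)^{1/2}$ now yields
$$\mathbb E\Big\|\frac1N\sum_js_jQ_{\xi^j}\Big\|\ge\frac{\lambda(E)}{\sqrt3\,N}\ge\frac{0.9}{2\sqrt3}\,\omega\ge\frac\omega4.$$
Some realization of the sample provides the required points. $\square$

## 4. Stability averaged over observation sequences

In this section all expectations, including the one in $\|\cdot\|_{\rm W}$, are taken over $\Xi$ and over observations generated by the model.

For a Markov kernel $Q$, let $W_Q(\delta)$ be the supremum of $\|\mu_n-\mu_n'\|_{\rm W}$ over

- all times $n\ge0$;
- all models with $Q_k\equiv Q$, that is, all $\mu_0$ and all observation densities $g_k$;
- all wrong filters such that $\|\Delta_k\|_{\rm W}\le\delta$ for every $k\ge0$.

**THEOREM 4.1.** *If $\alpha=\alpha(Q)>0$, then for any $0<\delta\le1$,*
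$$\frac1{200}\,\omega_Q(\delta)\le W_Q(\delta)\le\frac7{\alpha^2}\,\omega_Q(\delta).$$
*The lower bound holds for every Markov kernel $Q$.*

With Lemma 3.3, this gives the following criteria.

**COROLLARY 4.2.** *Assume that $\alpha(Q)>0$. Then $W_Q(\delta)\to0$ as $\delta\downarrow0$ if and only if $Q$ is uniformly integrable, and $W_Q(\delta)=O(\delta)$ if and only if $\chi(Q)<\infty$.*

**EXAMPLE 4.3.** Consider a random walk on the circle, whose step density $q(z)$ is proportional to $|z|^{-\beta}$ for $|z|\le1/2$, with $0<\beta<1$. Its Dobrushin coefficient is positive, but its kernel is neither mixing nor dominated in the sense of [12]. By convexity and rotation invariance, one may restrict (1) to multiples of the Lebesgue measure, so that $\omega_Q(\delta)=\inf_t\{\delta^2t+\int q^2/(q+t)\}$. As $\delta\downarrow0$, we obtain
$$W_Q(\delta)\asymp\begin{cases}\delta,&\beta<1/2,\\ \delta\sqrt{\log(1/\delta)},&\beta=1/2,\\ \delta^{2(1-\beta)},&\beta>1/2.\end{cases}$$

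The upper bound in Theorem 4.1 comes from an estimate for total variation errors in the prediction step. The kernels may depend on time here.

**PROPOSITION 4.4.** *For $k\ge1$, let $p_k$ be a random probability distribution which is a function of $(Y_{1:k-1},\Xi)$. Set $\nu_0=\mu_0$ and $\nu_k=\Psi_k\cdot p_k$. If*
$$\mathbb E\|p_k-\nu_{k-1}Q_k\|\le\eta\,\theta(Q_k)\qquad\text{for all }k\ge1,$$
*then $\mathbb E\|\mu_n-\nu_n\|\le2\eta$ for all $n\ge0$.*

PROOF. Given $(Y_{1:k-1},\Xi)$, the observation $Y_k$ has density $y\mapsto\mu_{k-1}Q_k(g_k(\cdot,y))$. Parts (iii), (i) and (ii) of Lemma 3.1 give in turn
$$\mathbb EG(\mu_k,\nu_k)\le\mathbb EG(\mu_{k-1}Q_k,p_k)\le(1-\theta(Q_k))\,\mathbb EG(\mu_{k-1},\nu_{k-1})+\eta\,\theta(Q_k).$$
By induction $\mathbb EG(\mu_n,\nu_n)\le\eta$, and Lemma 3.1(i) concludes. $\square$

PROOF OF THEOREM 4.1. *Upper bound.* Take $p_k=\mu'_{k-1}Q$, so that $\nu_k=\hat\mu_k$. By Proposition 3.4(i),
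$$\mathbb E\|p_k-\nu_{k-1}Q\|=\mathbb E\|\Delta_{k-1}Q\|\le3\omega_Q(\delta).$$
Since $\theta(Q)\ge\alpha^2$, Proposition 4.4 gives $\mathbb E\|\mu_n-\hat\mu_n\|\le6\alpha^{-2}\omega_Q(\delta)$. The last local error adds at most $\delta\le\omega_Q(\delta)$.

*Lower bound.* Moving a mass $\delta/2$ from one point to another at time $0$ shows that $W_Q(\delta)\ge\delta$.

Next, let $N=\lceil\delta^{-2}\rceil$. Then $\delta^2\le2/N$, so $\omega_Q(\delta)\le2\omega_Q(N^{-1/2})$. With the points and signs of Proposition 3.4(ii), and $\bar s=N^{-1}\sum s_j$, set
$$\mu_0=\frac1N\sum_j\delta_{x_j},\qquad\mu_0'=\frac1N\sum_j\Big(1+\frac{s_j-\bar s}4\Big)\delta_{x_j}.$$
No error is made after time $0$. Since $\Delta_0(\phi)=(4N)^{-1}\sum s_j[\phi(x_j)-\mu_0(\phi)]$, we have $\|\Delta_0\|_{\rm W}\le\delta$. The predictors $p=\mu_0Q$ and $p'=\mu_0'Q$ satisfy $\frac12p\le p'\le\frac32p$. Since $\mathbb E|\bar s|\le\delta$,
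$$\mathbb E\|p'-p\|\ge\tfrac14\big(\tfrac18\omega_Q(\delta)-\delta\big).\tag{5}$$

It remains to find an observation which makes this error visible to a single test function. As $p'$ takes finitely many values, there is a nonrandom finite partition $(A_i)$ such that $\|p'-p\|=\sum_i|p'(A_i)-p(A_i)|$ always. Let $I$ be the index of the cell which contains $X_1$, and let $I^*$ be an independent copy of $I$. The observation $Y_1$ is the pair $(I,I^*)$ in random order, that is,
$$g_1(x,(i,j))=\tfrac12\big[\mathbf 1_{A_i}(x)\,p(A_j)+\mathbf 1_{A_j}(x)\,p(A_i)\big].$$

For cells with $p(A_i)>0$, let $w_i=p'(A_i)/p(A_i)$. If $Y_1=(i,j)$ with $i\ne j$, both filters are carried by $A_i\cup A_j$, with $\mu_1(A_i)=1/2$ and $\mu_1'(A_i)=w_i/(w_i+w_j)$. For $\phi=\sum t_i\mathbf 1_{A_i}$ with $t_i=\pm1$, it follows that
$$|\mu_1'(\phi)-\mu_1(\phi)|\ge\tfrac16|t_I-t_{I^*}|\,|w_I-w_{I^*}|.$$
Averaging over the signs $t_i$, and then using Jensen's inequality, we obtain
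$$W_Q(\delta)\ge\tfrac16\mathbb E|w_I-w_{I^*}|\ge\tfrac16\mathbb E|w_I-1|=\tfrac16\mathbb E\|p'-p\|.$$
By (5), $\omega_Q(\delta)/8\le24W_Q(\delta)+\delta\le25W_Q(\delta)$. $\square$

**EXAMPLE 4.5** (The order $\alpha^{-2}$ is optimal). Let $E=\{0,1,2\}$, $0<\alpha<1$ and $\delta\le\alpha^2$. Set $Q(x,1)=\alpha$ for all $x$, and $Q(0,0)=Q(1,0)=Q(2,2)=1-\alpha$. Then $\alpha(Q)=\alpha$ and $\chi(Q)\le\sqrt3$, so $\omega_Q(\delta)\le4\delta$. Let $Y_k=X_k$ if $X_k\in\{0,1\}$, and let $Y_k$ be uniform on $\{0,1\}$ if $X_k=2$. Start from $X_0=0$, so that $\mu_k(\{2\})=0$ for all $k$.

Fix $n\ge2/\alpha^2$. With probability $\pi=\delta/(5\alpha^2)$, the wrong filter jumps to the Dirac mass at $2$ at a uniform time in $\{1,\dots,n\}$, and stays there. Otherwise it is exact. Staying there requires no error if $Y_k=0$, and an error of norm at most $4\alpha$ if $Y_k=1$, which has probability $\alpha$. Hence $\mathbb E\|\Delta_k\|\le\pi(2/n+4\alpha^2)\le\delta$, and
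$$W_Q(\delta)\ge2\pi\ge\frac{\omega_Q(\delta)}{10\,\alpha^2}.$$

**REMARK 4.6.** In [12] the weak local error is defined conditionally on the observations, and is averaged afterwards. That quantity is at least $\|\Delta_k\|_{\rm W}$, so our upper bounds apply to it. It is at most $\delta$ in the constructions above, so the lower bounds apply as well.

For mixing signals, the factors $\varepsilon^{-4}$ and $\varepsilon^{-6}$ of [12] improve on average as follows.

**COROLLARY 4.7.** *Assume that every $Q_k$ is mixing with constant $\varepsilon$.*

(i) *If $\mathbb E\|\Delta_k\|\le\delta$ for all $k$, then $\mathbb E\|\mu_n-\mu_n'\|\le(1+2\varepsilon^{-2})\,\delta$.*

(ii) *If $\|\Delta_k\|_{\rm W}\le\delta\le1$ for all $k$, then $\|\mu_n-\mu_n'\|_{\rm W}\le(1+12\varepsilon^{-5/2})\,\delta$.*

PROOF. Apply Proposition 4.4 with $p_k=\mu_{k-1}'Q_k$. For (i), use $\theta(Q_k)\ge\varepsilon^2$. For (ii), let $\lambda$ be a mixing measure for $Q_k$, and let $a=\varepsilon\lambda(E)$. Then $\chi(Q_k)\le\sqrt a/\varepsilon$ and $\theta(Q_k)\ge\max(a^2,\varepsilon^2)\ge\sqrt a\,\varepsilon^{3/2}$. Hence $3\omega_{Q_k}(\delta)\le6\varepsilon^{-5/2}\delta\,\theta(Q_k)$. $\square$

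We do not know whether the exponent $5/2$ is optimal.

**REMARK 4.8** (Particle filters). Two algorithms of [12] converge uniformly in time, on average, without any mixing assumption. Let $Q_k\equiv Q$ and $\alpha=\alpha(Q)>0$.

The *preregularized particle filter* is the sequence $\nu_k$ of Proposition 4.4, when $p_k$ is a kernel density estimate built from $N$ independent draws from $\nu_{k-1}Q$. Suppose that the mean $L^1$ error of this estimate is at most $r$ for every target of the form $\mu Q$, as in Proposition 6.3 of [12]. Then $\mathbb E\|\mu_n-\nu_n\|\le2r/\alpha^2$, for arbitrary likelihoods.

The *sequential particle filter* draws particles $\xi^i$ from $\mu'_{k-1}Q$ until $\delta^2\sum\Psi_k(\xi^i)\ge\|\Psi_k\|$, and weights them by $\Psi_k$. If each $\Psi_k$ is positive and bounded, its weak local error is at most $2\delta\sqrt{1+\delta^2}$ ([12], Lemma 5.4). For $\delta\le1/3$, its global weak error is therefore at most $7\alpha^{-2}\omega_Q(3\delta)$. This tends to zero with $\delta$ if $Q$ is uniformly integrable.

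The lower bounds in this paper concern arbitrary wrong filters, and we make no claim of optimality for these two algorithms.

## 5. Stability for a given observation sequence

The observations are now fixed. The kernels $R_k$ are thus nonrandom, and expectations are taken over $\Xi$ only. Below, $C$ and $c$ are positive universal constants.

**THEOREM 5.1.** *Assume that every $R_k$ is mixing with constant $\varepsilon\le1/2$. Then, for any wrong filter and any $n\ge0$,*
$$\|\mu_n-\mu_n'\|_{\rm W}\le\frac{C}{\varepsilon^4\log(1/\varepsilon)}\,\max_{k\le n}\|\Delta_k\|_{\rm W}$$
*and*
$$\mathbb E\|\mu_n-\mu_n'\|\le\frac{C}{\varepsilon^4\log(1/\varepsilon)}\,\max_{k\le n}\mathbb E\|\Delta_k\|.$$

One example shows that both estimates are sharp.

**THEOREM 5.2.** *For any $0<\varepsilon\le1/2$ there are a five-state model and an observation sequence, with $R_k$ independent of $k$ and mixing with constant $\varepsilon$, for which the following holds. For any $\delta>0$ and $n\ge2\varepsilon^{-2}$, some wrong filter satisfies $\mathbb E\|\Delta_k\|\le\delta$ for all $k$, and*
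$$\|\mu_n-\mu_n'\|_{\rm W}\ge c\,\min\Big\{1,\frac{\delta}{\varepsilon^4\log(1/\varepsilon)}\Big\}.$$

The proof of Theorem 5.1 has two parts. Near the optimal filter, errors are amplified by a power of $1/\varepsilon$ smaller than four (Lemma 5.3). Leaving this region during a period of length $\varepsilon^{-2}$ requires a total error of order $\varepsilon^2\log(1/\varepsilon)$ (Lemma 5.4).

### 5.1. Notation and preliminary results

Let $\kappa=\varepsilon^{-2}$. A mixing kernel remains mixing when $\varepsilon$ is decreased, so in proving Theorem 5.1 we may assume that $\kappa$ exceeds a large universal constant. We may also assume that $\mu_0'=\mu_0$, by inserting a first step with the kernel $R(x,\cdot)=\mu_0$. After multiplying the kernels and their mixing measures by constants, we have
$$\mu_{k-1}R_k=\mu_k,\qquad R_k(x,dy)=r_k(x,y)\lambda_k(dy),\qquad1\le r_k\le\kappa.$$
In particular $\lambda_k\le\mu_k$.

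Write $R_{j,k}=R_{j+1}\cdots R_k$. Fix $n$ and a function $\phi$ with $\|\phi\|\le1$, and set
$$h_k=R_{k,n}1,\qquad u_k=R_{k,n}(\phi-\mu_n(\phi)),\qquad v_k=u_k/h_k,\qquad a_k=\mu_k(|u_k|).$$
Then $\mu_k(h_k)=1$ and $\mu_k(u_k)=0$.

**LEMMA 5.3.** *There are numbers $A_0,\dots,A_{n-1}$, not depending on $\phi$, such that*
$$\|u_k\|+a_k\|h_k\|\le A_k\qquad\text{and}\qquad\sum_kA_k\le6\kappa^{3/2}.$$

PROOF. We prove an $L^2$ contraction in the spirit of Hopf's inequality [9]. Let $\sigma_k^2=\mu_k(h_kv_k^2)$, so that $\sigma_n\le1$. Fix $k<n$, and set $Z=1/\lambda_{k+1}(h_{k+1})\ge1$ and $\bar\lambda=Zh_{k+1}\lambda_{k+1}$. The probability distribution
$$\Pi(dx,dy)=Z^{-1}r_{k+1}(x,y)\,\mu_k(dx)\bar\lambda(dy)$$
has marginals $h_k\mu_k$ and $h_{k+1}\mu_{k+1}$. Under $\Pi$, the variable $v_{k+1}(y)$ is centred, and its conditional mean given $x$ is $v_k(x)$.

Let $b=\bar\lambda(v_{k+1})$. Since $r_{k+1}\ge1$,
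$$Z(\sigma_{k+1}^2-\sigma_k^2)=Z\int(v_{k+1}(y)-v_k(x))^2d\Pi\ge\mu_k((v_k-b)^2)+\bar\lambda((v_{k+1}-b)^2).$$
Also $\iint r_{k+1}^2\,d\mu_k\,d\bar\lambda\le\kappa Z$. The Cauchy–Schwarz inequality for $\mu_k\otimes\bar\lambda$ therefore gives
$$\sigma_k^2+b^2=\int(v_k(x)-b)(v_{k+1}(y)-b)\,d\Pi\le\tfrac12\sqrt{\kappa Z}\,(\sigma_{k+1}^2-\sigma_k^2).$$
It follows that $\sigma_k\le(1-t_k)\sigma_{k+1}$, where $t_k=1/(3\sqrt{\kappa Z})$ does not depend on $\phi$.

On the other hand, $\|h_k\|\le\kappa/Z$ and $a_k\le\sigma_k\le\sigma_{k+1}$. Since $\bar\lambda\le Zh_{k+1}\mu_{k+1}$,
$$\|u_k\|\le\frac\kappa Z\,\bar\lambda(v_{k+1}^2)^{1/2}\le\frac\kappa{\sqrt Z}\,\sigma_{k+1}.$$
Hence $\|u_k\|+a_k\|h_k\|\le6\kappa^{3/2}t_k\sigma_{k+1}$. We may take $A_k=6\kappa^{3/2}t_k\prod_{k<j<n}(1-t_j)$, and the sum of these numbers telescopes. $\square$

Let $\psi_k=\frac12(1+|u_k|/a_k)$ if $a_k>0$, and $\psi_k=1$ otherwise. Then $\psi_k\ge1/2$ and $\mu_k(\psi_k)=1$. We measure how far the wrong filter has drifted by
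$$U_k=\frac{\hat\mu_k(\psi_k)}{\min\{\hat\mu_k(h_k),\mu_k'(h_k)\}}.$$
Let $\ell=\lceil\kappa\rceil$.

**LEMMA 5.4.** *Let $I=\{k_1,\dots,k_2\}\subset\{1,\dots,n-1\}$ have at most $\ell$ elements, and let $k_0=(k_1-\ell)^+$. There is a random variable $S_I\ge0$ such that*
$$\max_{k\in I}U_k\le4\kappa^{1/10}\exp(S_I),$$
*and*
$$\mathbb ES_I\le36\kappa^2\max_{k\le n}\|\Delta_k\|_{\rm W},\qquad S_I\le5\kappa\sum_{k_0<j\le k_2}\|\Delta_j\|.\tag{6}$$

PROOF. Let $\psi_{j,k}=R_{j,k}\psi_k$, so that $\mu_j(\psi_{j,k})=1$. Define
$$\zeta_j=\max_{j<k\le k_2}|\Delta_j(\psi_{j,k})|,\qquad\zeta_j'=\frac{|\Delta_j(h_j)|}{\inf h_j},\qquad S_I=4\sum_{k_0<j<k_2}\zeta_j+\sum_{k_0<j\le k_2}\zeta_j'.$$

*Step 1: proof of* (6). By mixing, $\|\psi_{j,k}\|\le\kappa$ for $j<k$, and $\|h_j\|\le\kappa\inf h_j$. This gives the second inequality in (6). It also gives $\mathbb E\zeta_j'\le\kappa\delta$, where $\delta=\max_{k\le n}\|\Delta_k\|_{\rm W}$.

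The maximum in $\zeta_j$ needs more care, because a weak error controls only one test function at a time. Let $F_j=\max_{j\le k\le k_2}\psi_{j,k}$. Then
$$\zeta_j\le\int|\Delta_j(r_{j+1}(\cdot,y))|\,F_{j+1}(y)\,\lambda_{j+1}(dy),$$
hence $\mathbb E\zeta_j\le\kappa\delta\,\lambda_{j+1}(F_{j+1})$. The kernel $R_{j+1}-\lambda_{j+1}$ is nonnegative, and $\lambda_{j+1}(\psi_{j+1,k})\le1$. Therefore
$$\psi_{j,k}\le1+R_{j+1}F_{j+1}-\lambda_{j+1}(F_{j+1})\qquad\text{for }j<k\le k_2.$$
The function $F_j$ is at most $\psi_j$ plus the right-hand side. Integrating w.r.t. $\mu_j$, we get
$$\lambda_{j+1}(F_{j+1})\le2+\mu_{j+1}(F_{j+1})-\mu_j(F_j).$$
Since $\mu_{k_2}(F_{k_2})=1$, the sum over $k_0<j<k_2$ is at most $2(k_2-k_0)\le4\ell$. Thus $\mathbb ES_I\le18\ell\kappa\delta\le36\kappa^2\delta$.

*Step 2: a comparison of functions.* We use Birkhoff's theorem ([12], Lemma 3.8 and Proposition 3.9). The contraction coefficient of a kernel $K$ in the Hilbert metric equals $\tanh(D/4)$, where $D$ is the diameter of its image. This coefficient is submultiplicative, and for each $R_k$ it is at most $(\kappa-1)/(\kappa+1)\le e^{-2/\kappa}$. For $K=R_{i,k}$ with $i<k$, it follows that
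$$e^{D/2}\le\coth\frac{k-i}\kappa\le1+\frac\kappa{k-i}.$$
Any two values of $\psi_{i,k}/h_i=K\psi_k/Kh_k$ have ratio at most $e^D$. Since $\mu_i(\psi_{i,k})=\mu_i(h_i)$, we conclude that
$$\psi_{i,k}\le\Big(1+\frac\kappa{k-i}\Big)^2h_i.\tag{7}$$

*Step 3: a weighted Gronwall inequality.* Set $\gamma_0=\mu_0$, $\Gamma_k=(\gamma_{k-1}R_k)(E)$ and $\gamma_k=\Gamma_k\mu_k'$. Then
$$\gamma_{k-1}R_k=\Gamma_k\hat\mu_k,\qquad\gamma_k=\gamma_{k-1}R_k+\Gamma_k\Delta_k.$$
Let $H_k=\gamma_k(h_k)$, $H^*=\max_{k_0\le k\le k_2}H_k$ and $V_k=\Gamma_k\hat\mu_k(\psi_k)\ge\Gamma_k/2$. We have
$$U_k=\frac{V_k}{\min(H_{k-1},H_k)},\qquad\Big|\log\frac{H_k}{H_{k-1}}\Big|=\Big|\log\frac{\mu_k'(h_k)}{\hat\mu_k(h_k)}\Big|\le\zeta_k'.\tag{8}$$
For $k_0\le i<k\le k_2$,
$$V_k=\gamma_i(\psi_{i,k})+\sum_{i<j<k}\Gamma_j\Delta_j(\psi_{j,k})\le\gamma_i(\psi_{i,k})+2\sum_{i<j<k}\zeta_jV_j.\tag{9}$$

Let $m=\lceil\kappa^{19/20}\rceil$ and $w_k=2^{-(k_1-k)^+/m}$, and choose $i=\max(k-m,k_0)$. We claim that $w_k\gamma_i(\psi_{i,k})\le4\kappa^{1/10}H^*$.

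- If $i=k-m$, this follows from (7).
- If $i=0$, then $\gamma_0(\psi_{0,k})=1=H_0\le H^*$.
- Otherwise $i=k_1-\ell>k-m$. Then $w_k\le2^{1-\ell/m}\le(1+\kappa)^{-2}$, since $\kappa$ is large, and (7) applies again.

Moreover $w_k\le2w_j$ for $i<j<k$. Hence (9) gives
$$w_kV_k\le4\kappa^{1/10}H^*+4\sum_{k_0<j<k}\zeta_j\,w_jV_j.$$
By the discrete Gronwall lemma, $w_kV_k\le4\kappa^{1/10}H^*\exp(4\sum_j\zeta_j)$. Since $w_k=1$ on $I$, the result follows from (8). $\square$

### 5.2. Upper bound

PROOF OF THEOREM 5.1. For $1\le k\le n$, let $M_k=\hat\mu_k(u_k)/\hat\mu_k(h_k)$. Then $M_1=0$ and $M_n=\hat\mu_n(\phi)-\mu_n(\phi)$. Also $M_{k+1}=\mu_k'(u_k)/\mu_k'(h_k)$, so that
$$M_{k+1}-M_k=\frac{\Delta_k(u_k)-M_k\Delta_k(h_k)}{\mu_k'(h_k)}.$$
By the definition of $U_k$, we have $1/\mu_k'(h_k)\le2U_k$ and $|M_k|\le2a_kU_k$. The latter also holds if $a_k=0$, because $\hat\mu_k\ll\mu_k$. Hence, if $U_k\le4\kappa^{1/5}$,
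$$|M_{k+1}-M_k|\le64\kappa^{2/5}\big(|\Delta_k(u_k)|+a_k|\Delta_k(h_k)|\big).\tag{10}$$

We also have $v_k=P_kv_{k+1}$, where $P_k(x,dy)=R_{k+1}(x,dy)h_{k+1}(y)/h_k(x)$ is a Markov kernel with Dobrushin coefficient at least $1/\kappa$. The intervals $[\inf v_k,\sup v_k]$ therefore increase with $k$. The $k$th one contains $M_k$, and has length at most $2(1-1/\kappa)^{n-k}$.

Split $\{1,\dots,n-1\}$ into the blocks
$$I_i=\{k\ge1:n-(i+1)\ell\le k<n-i\ell\},\qquad i\ge0.$$
The sum of the increments $M_{k+1}-M_k$ over $I_i$ is always at most $2e^{-i}$ in absolute value. If $S_{I_i}\le\frac1{10}\log\kappa$, then Lemma 5.4 shows that (10) holds throughout $I_i$. Consequently
$$|M_n|\le64\kappa^{2/5}\sum_{k=1}^{n-1}\big(|\Delta_k(u_k)|+a_k|\Delta_k(h_k)|\big)+\frac{20}{\log\kappa}\sum_ie^{-i}S_{I_i}.\tag{11}$$

Take expectations, and use Lemma 5.3 and the first inequality in (6). This yields
$$\mathbb E|M_n|\le\Big(384\,\kappa^{19/10}+1440\,\frac{\kappa^2}{\log\kappa}\Big)\max_{k\le n}\|\Delta_k\|_{\rm W}.$$
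Adding the last local error $\Delta_n$ proves the weak estimate.

For the total variation estimate, bound the $k$th term of the first sum in (11) by $A_k\|\Delta_k\|$, and bound $S_{I_i}$ by the second inequality in (6). The resulting bound does not depend on $\phi$, so it dominates $\|\hat\mu_n-\mu_n\|$. Its expectation is at most $C\kappa^2(\log\kappa)^{-1}\max_{k\le n}\mathbb E\|\Delta_k\|$, and we add $\Delta_n$ as before. $\square$

### 5.3. Lower bound

PROOF OF THEOREM 5.2. Here $\kappa=\varepsilon^{-2}\ge4$ is arbitrary. On $E=\{+,-,\mathsf a,\mathsf b,\partial\}$, define
$$R(x,\pm)=\begin{cases}1,&x=\pm,\\1/\kappa,&\text{otherwise,}\end{cases}\qquad R(x,\mathsf a)=\begin{cases}\kappa/2,&x=\mathsf b,\\1/2,&\text{otherwise,}\end{cases}$$
and $R(x,\mathsf b)=R(x,\partial)=0$. The entries of each nonzero column have ratios at most $\kappa$, so $R$ is mixing with constant $\varepsilon$.

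To obtain a model, set $Q(x,y)=R(x,y)/\kappa$ for $y\ne\partial$, and send the remaining mass to $\partial$. Let $Y_k=\mathbf 1_{\{X_k\ne\partial\}}$, and take the observation sequence $1,1,\dots$, for which $R_k=R/\kappa$. Let $\mu_0=\delta_{\mathsf a}$ and $\phi=\mathbf 1_{\{+\}}-\mathbf 1_{\{-\}}$. By symmetry, $\mu_n(\phi)=0$.

For a measure on $E$, let $s$ be the mass of $\{+,-\}$, let $z$ be the mass of $\mathsf a$, and let $d$ be the integral of $\phi$. A *kick at $x$* replaces $\hat\mu_k$ by the normalization of $\hat\mu_k+(4/\kappa)\delta_x$. It is a local error of norm at most $8/\kappa$. Let $L=\lceil\log_2\kappa\rceil$. A *burst* consists of $L$ consecutive kicks at $\mathsf b$, followed by one kick at $+$.

Under $R$, the measure $\hat\mu_k+(4/\kappa)\delta_{\mathsf b}$ is mapped to a measure with mass $5/2$ at $\mathsf a$, and mass at most $s+4/\kappa$ on $\{+,-\}$. After normalization, $s$ is thus replaced by at most $s/2+2/\kappa$. Just before the last kick of a burst, we therefore have $s\le5/\kappa$ and $d=0$. Just after it, and before normalization,
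$$d=4/\kappa,\qquad s\le9/\kappa,\qquad z\le1.$$

If no further error is made, the unnormalized measure evolves by
$$d\mapsto\Big(1-\frac1\kappa\Big)d,\qquad s\mapsto\Big(1+\frac1\kappa\Big)s+\frac{2z}\kappa,\qquad z\mapsto\frac{s+z}2.$$
Each step multiplies $s+4z/\kappa$ by at most $1+3/\kappa$. After $m\le\kappa$ steps,
$$s\le13e^3/\kappa,\qquad z\le2^{-m}+13e^3/\kappa,\qquad d\ge1/\kappa.$$
Hence a burst which ends at time $n-m$, with $L\le m\le\kappa$, gives
$$\mu_n'(\phi)=\frac d{s+z}\ge\frac1{1+26e^3}.$$

Let the wrong filter make no error with probability $1-\pi$. With probability $\pi$, let it make a single burst ending at time $n-m$, where $m$ is uniform over the integers in $[L,\kappa]$. There are at least $\kappa/4$ such integers, and the burst starts after time $0$ because $n\ge2\kappa$. Thus
$$\mathbb E\|\Delta_k\|\le\frac{32(L+1)}{\kappa^2}\,\pi\quad\text{for all }k,\qquad\|\mu_n-\mu_n'\|_{\rm W}\ge\frac\pi{1+26e^3}.$$
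The choice $\pi=\min\{1,\kappa^2\delta/(32(L+1))\}$ completes the proof. $\square$
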